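# The hybrid proximal point algorithm for split equilibrium problems: a counterexample to strong convergence and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safari, Moradlou and Khalilzadeh (2022, Theorem 3.14) state that their hybrid proximal point algorithm converges strongly in $p$-uniformly convex and uniformly smooth Banach spaces. We show that this statement is false, even in a Hilbert space with constant parameters, so it has no proof at full strength. We then derive two corrected versions from one short lemma, keeping all the original hypotheses. For the unchanged algorithm, the stated conclusion holds exactly when the iterates have a strongly convergent subsequence, and hence always in finite dimensions. After a Haugazeau-type change of the last projection, the whole conclusion holds with no additional assumption.

**Mathematics Subject Classification (2020).** 47J25, 47H09, 65K15

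**Keywords.** split equilibrium problem, Bregman projection, strong convergence, counterexample

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $C\subseteq X$ and $Q\subseteq Y$ be nonempty closed convex sets, and let $A:X\to Y$ be bounded and linear. For a bifunction $h$ on a set $K$, put
$$EP(h,K)=\{x\in K: h(x,y)\ge0\ \ \forall y\in K\}.$$
Given bifunctions $f$ on $C$ and $g$ on $Q$, Moudafi's *split equilibrium problem* [18] asks for a point of
$$\Omega=\{x\in EP(f,C): Ax\in EP(g,Q)\}.$$

In Hilbert spaces, Dinh, Son and Anh [10] and Hieu [15] treated this problem by applying extragradient steps [19] to $f$ and the resolvent of [9] to $g$. Hieu's strongly convergent variant projects the starting point onto a decreasing sequence of sets.

In 2022, Safari, Moradlou and Khalilzadeh [20] proposed a method in $p$-uniformly convex and uniformly smooth spaces, recalled below as Algorithm 1. It solves its second subproblem on a half-space, as in [6, 16], and ends by projecting the *current* iterate. Their main theorem [20, Theorem 3.14] asserts that, under Conditions A and B of Section 3 and $\Omega\ne\emptyset$, the seven generated sequences have the following property.

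> **(SC)** There is $u\in\Omega$ such that $x_n,y_n,z_n,t_n\to u$, $\ v_n,u_n,w_n\to Au$ and $\Pi_\Omega x_n\to u$, all in norm.

Here $\Pi_\Omega$ is the Bregman projection onto $\Omega$.

**This theorem is false as stated.** Its published proof infers that $\{x_n\}$ is Cauchy from $\|x_{n+1}-x_n\|\to0$, and the gap cannot be filled. Under the hypotheses of [20], we prove the following.

- Algorithm 1 can produce iterates with no strongly convergent subsequence (Theorem 4.2).
- This is the only obstruction: if such a subsequence exists, then (SC) holds. If the duality mapping of $X$ is weakly sequentially continuous, the sequences always converge weakly (Theorem 3.5).
- If the last step projects $x_0$ instead, with one more linear constraint, then (SC) always holds (Theorem 3.6).

Both positive results follow from Lemma 3.4, which in turn rests on one inequality for each bifunction. The argument avoids the firm nonexpansiveness, asymptotic fixed points and relatively nonexpansive mappings used in [20]. It also avoids the comparison of resolvents with different parameters used in [15].

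The monotonicity argument in Theorem 3.5 is standard [1]. The modification in Theorem 3.6 and the way it forces convergence are due to Haugazeau [14], as developed by Bauschke and Combettes [2, 3].

Failure of strong convergence for resolvent iterations is known from Genel and Lindenstrauss [12] and Güler [13]. The closest construction to ours is that of Bauschke and Tung [4], who prescribe an orbit along a Gaussian curve and, as in [12], extend the mapping to the whole space. We follow that plan. Those results concern full resolvent steps, whereas Algorithm 1 stops halfway in our example. We therefore build a suitable orbit directly, from monomials.

Section 2 collects the tools, Section 3 proves the corrected theorems, and Section 4 gives the counterexample.

## 2. Preliminaries

From now on, $p\ge2$, $\frac1p+\frac1q=1$, and $X$ and $Y$ are $p$-uniformly convex and uniformly smooth. The letter $Z$ stands for either space, and we use the same symbols $J$, $\Delta$, $\Pi$ in both.

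### 2.1. Duality mapping and Bregman distance

The duality mapping $J:Z\to Z^*$ is the derivative of $\frac1p\|\cdot\|^p$. It satisfies $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. The Bregman distance is
$$\Delta(x,y)=\tfrac1q\|Jx\|^q-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
It is convex as a function of $y$, and also as a function of $Jx$. Expanding the definition gives
$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)+\langle Jz-Jx,y-z\rangle. \tag{2.1}$$

We use the following standard facts [8, 21]. The space $Z$ is reflexive, $J$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Moreover, for some $\tau>0$,
$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.2}$$

Write $a_n\sim b_n$ if both sequences are bounded and $\|a_n-b_n\|\to0$. If at least one of them is bounded, the facts above give
$$a_n\sim b_n\iff\Delta(a_n,b_n)\to0\iff\|Ja_n-Jb_n\|\to0. \tag{2.3}$$
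Together with (2.1), this shows that for each fixed $y$,
$$a_n\sim b_n\ \Longrightarrow\ \Delta(a_n,y)-\Delta(b_n,y)\to0. \tag{2.4}$$

### 2.2. Proximal steps and projections

The next lemma is the three-point inequality; compare Chen and Teboulle [7].

**Lemma 2.1.** *Let $K\subseteq Z$ be nonempty, closed and convex, let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in Z$. Then $\varphi+\Delta(x,\cdot)$ has weakly compact sublevel sets and a unique minimizer $\hat x$ on $K$, and*
$$\varphi(\hat x)+\Delta(x,\hat x)+\Delta(\hat x,y)\le\varphi(y)+\Delta(x,y)\qquad\forall y\in K.$$

***Proof.*** Since $\varphi$ has a continuous affine minorant, the sum is coercive. It is also convex and lower semicontinuous, so reflexivity gives the compactness and a minimizer $\hat x$. Comparing $\hat x$ with $\hat x+t(y-\hat x)$ and letting $t\downarrow0$ yields
$$\varphi(y)-\varphi(\hat x)+\langle J\hat x-Jx,y-\hat x\rangle\ge0.$$
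By (2.1) this is the stated inequality, which also implies uniqueness. □

For $\varphi=0$ the minimizer is the Bregman projection $\Pi_Kx$, and
$$\Delta(x,\Pi_Kx)+\Delta(\Pi_Kx,y)\le\Delta(x,y)\qquad\forall y\in K. \tag{2.5}$$
In a Hilbert space with $p=2$, we have $J=I$ and $\Delta(x,y)=\frac12\|x-y\|^2$, so $\Pi_K$ is the metric projection.

### 2.3. Two classical theorems

The first theorem is needed only to show that the algorithm can be executed, and the second only for the counterexample.

*Fan's lemma* [11]. Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $M(y)$, $y\in K$, be compact sets. If $\operatorname{conv}\{y_1,\dots,y_k\}\subseteq\bigcup_iM(y_i)$ for all finite families in $K$, then $\bigcap_{y\in K}M(y)\neq\emptyset$.

*Kirszbraun's theorem* [17]. A nonexpansive mapping from a subset of a Hilbert space $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to all of $\mathcal H$.

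## 3. Main results

Throughout this section we impose the hypotheses of [20]: $\Omega\neq\emptyset$, and $g:Q\times Q\to\mathbb R$ and $f:X\times X\to\mathbb R$ satisfy the following conditions for all arguments in their domains.

**Condition A:**

- (A1) $g(x,x)=0$.
- (A2) $g(x,y)+g(y,x)\le0$.
- (A3) $g(x,\cdot)$ is convex and lower semicontinuous.
- (A4) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$.

**Condition B:**

- (B1) $f(x,x)=0$.
- (B2) $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (B3) $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- (B4) $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$.
- (B5) $f(x,z)\le f(x,y)+f(y,z)+c_1\Delta(x,y)+c_2\Delta(y,z)$, with constants $c_1,c_2>0$.

The first two lemmas are classical, namely Minty's lemma and the existence of the resolvent (see [5]). We include their proofs for completeness.

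**Lemma 3.1.** *Let $h$ be a pseudomonotone bifunction on a closed convex set $K\subseteq Z$ that satisfies* (A1), (A3) *and* (A4). *Then*
$$EP(h,K)=\{x\in K:h(y,x)\le0\ \ \forall y\in K\}.$$
*In particular, $\Omega$ is closed and convex.*

***Proof.*** Pseudomonotonicity gives "$\subseteq$". Let $x$ belong to the right side, let $y\in K$, and put $y_t=ty+(1-t)x$ for $0<t<1$. Then
$$0=h(y_t,y_t)\le t\,h(y_t,y)+(1-t)h(y_t,x)\le t\,h(y_t,y),$$
so $h(x,y)\ge0$ by (A4). The right side is closed and convex by (A3). This applies both to $f$ on $C$ and to $g$ on $Q$. □

**Lemma 3.2.** *For $v\in Y$ and $r>0$ there is exactly one $u\in Q$ such that*
$$r\,g(u,y)+\langle Ju-Jv,y-u\rangle\ge0\qquad\forall y\in Q. \tag{3.1}$$

***Proof.*** The bifunction $h(x,y)=rg(x,y)+\Delta(v,y)-\Delta(v,x)$ satisfies Condition A. The sets $M(y)=\{x\in Q:h(y,x)\le0\}$ are weakly compact by Lemma 2.1. For a convex combination $x=\sum s_iy_i$ of points of $Q$,
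$$\sum_is_ih(y_i,x)\le\sum_{i,j}s_is_jh(y_i,y_j)\le0,$$
so $x$ lies in some $M(y_i)$. Fan's lemma and Lemma 3.1 give a point $u\in EP(h,Q)$. This point minimizes $rg(u,\cdot)+\Delta(v,\cdot)$ on $Q$, so Lemma 2.1 and (2.1) give (3.1).

For two solutions $u,u'$, adding their inequalities and using (A2) gives $\langle Ju-Ju',u-u'\rangle\le0$. Hence $u=u'$ by (2.2). □

---

**Algorithm 1 (the method of [20]).**

**Step 0:** Fix $0<\lambda<\min\{1/c_1,1/c_2\}$, $\beta_n\in[0,1]$, $\alpha_n\in[0,d]$ with $d<1$, and $r_n>0$ with $\liminf r_n>0$.

**Step 1:** Choose $x_0\in C$. For $n=0,1,\dots$ perform Steps 2–7.

**Step 2:** $y_n=\operatorname{argmin}_{y\in C}\{\lambda f(x_n,y)+\Delta(x_n,y)\}$.

**Step 3:** Choose a subgradient $\omega_n$ of $f(x_n,\cdot)$ at $y_n$ for which $q_n=Jx_n-Jy_n-\lambda\omega_n$ lies in the normal cone $N_C(y_n)$. This means that
$$C\subseteq H_n:=\{z\in X:\langle q_n,z-y_n\rangle\le0\}.$$

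**Step 4:** $z_n=\operatorname{argmin}_{y\in H_n}\{\lambda f(y_n,y)+\Delta(x_n,y)\}$.

**Step 5:** $t_n=J^{-1}(\beta_nJx_n+(1-\beta_n)Jz_n)$ and $v_n=\Pi_QAt_n$.

**Step 6:** Let $u_n$ solve (3.1) with $v=v_n$ and $r=r_n$. Put $w_n=J^{-1}(\alpha_nJv_n+(1-\alpha_n)Ju_n)$.

**Step 7:** $x_{n+1}=\Pi_{S_n}x_n$, where $S_n=D_n\cap A^{-1}(E_n)$ and
$$D_n=\{z\in C:\Delta(z_n,z)\le\Delta(x_n,z)\},\qquad E_n=\{z\in Q:\Delta(w_n,z)\le\Delta(v_n,z)\}.$$

---

**Algorithm 2 (corrected method).** Keep Steps 0–6 and the sets $S_n$, but put
$$x_{n+1}=\Pi_{S_n\cap W_n}x_0,\qquad W_n=\{z\in X:\langle Jx_0-Jx_n,z-x_n\rangle\le0\}.$$

---

Steps 2 and 4–6 can be executed by Lemmas 2.1 and 3.2. For Step 3, note that $f(x_n,\cdot)$ is continuous, being finite, convex and lower semicontinuous on a Banach space. The subdifferential sum rule applied to Step 2 therefore supplies $\omega_n$. The next lemma shows that Step 7 is well defined.

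**Lemma 3.3.** *Given $x_n$, the points in Steps 2–6 satisfy*
$$\Delta(z_n,y)+(1-\lambda c_1)\Delta(x_n,y_n)\le\Delta(x_n,y)+\lambda f(y_n,y)\qquad\forall y\in C, \tag{3.2}$$
$$\Delta(u_n,y)\le\Delta(v_n,y)+r_ng(u_n,y)\qquad\forall y\in Q. \tag{3.3}$$
*The set $S_n$ is closed and convex and contains $\Omega$.*

Inequality (3.2) is the usual extragradient estimate [19, 20], kept for all $y\in C$ rather than only for solutions. In this form it also identifies the cluster points.

***Proof.*** Using in turn (2.1), $z_n\in H_n$, the subgradient inequality and (B5), we get
$$\begin{aligned}
\Delta(x_n,y_n)+\Delta(y_n,z_n)-\Delta(x_n,z_n)&=\langle Jx_n-Jy_n,z_n-y_n\rangle\\
&\le\lambda\langle\omega_n,z_n-y_n\rangle\\
&\le\lambda f(x_n,z_n)-\lambda f(x_n,y_n)\\
&\le\lambda f(y_n,z_n)+\lambda c_1\Delta(x_n,y_n)+\lambda c_2\Delta(y_n,z_n).
\end{aligned}$$
Since $\lambda c_2<1$, it follows that
$$(1-\lambda c_1)\Delta(x_n,y_n)\le\lambda f(y_n,z_n)+\Delta(x_n,z_n).$$
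Lemma 2.1, applied to Step 4 with $y\in C\subseteq H_n$, now gives (3.2). Inequality (3.3) follows from (3.1) and (2.1).

Let $z\in\Omega$. Then $f(y_n,z)\le0$ and $g(u_n,Az)\le0$. So $z\in D_n$ by (3.2). By convexity and (3.3),
$$\Delta(w_n,Az)\le\alpha_n\Delta(v_n,Az)+(1-\alpha_n)\Delta(u_n,Az)\le\Delta(v_n,Az),$$
so $Az\in E_n$. Finally, $S_n$ is closed and convex because every difference $\Delta(a,\cdot)-\Delta(b,\cdot)$ is continuous and affine. □

The main lemma does not depend on how $x_{n+1}$ is selected from $S_n$.

**Lemma 3.4.** *Let $\{x_n\}$ satisfy $x_{n+1}\in S_n$ and $x_{n+1}\sim x_n$, with the other sequences given by Steps 2–6. Then:*

(i) *$y_n\sim z_n\sim t_n\sim x_n$ and $u_n\sim w_n\sim v_n\sim Ax_n$;*

(ii) *every weak subsequential limit of $\{x_n\}$ belongs to $\Omega$;*

(iii) *if $\{x_n\}$ converges strongly, then* (SC) *holds.*

***Proof.*** (i) We use (2.3) repeatedly. Since $x_{n+1}\in D_n$,
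$$\Delta(z_n,x_{n+1})\le\Delta(x_n,x_{n+1})\to0,$$
so $z_n\sim x_n$. Then $Jt_n-Jx_n=(1-\beta_n)(Jz_n-Jx_n)$ gives $t_n\sim x_n$. Fix $y\in\Omega$ in (3.2), so that $f(y_n,y)\le0$. By (2.4) we obtain $\Delta(x_n,y_n)\to0$, that is, $y_n\sim x_n$.

Since $Ax_{n+1}\in E_n\subseteq Q$, inequality (2.5) gives
$$\Delta(w_n,Ax_{n+1})\le\Delta(v_n,Ax_{n+1})\le\Delta(At_n,Ax_{n+1})\to0,$$
so $w_n\sim v_n\sim Ax_n$. Lastly, $(1-d)\|Ju_n-Jv_n\|\le\|Jw_n-Jv_n\|\to0$, so $u_n\sim v_n$.

(ii) Let $x_{n_k}\rightharpoonup x$. By (i), $y_{n_k}\rightharpoonup x$ and $u_{n_k}\rightharpoonup Ax$, so $x\in C$ and $Ax\in Q$. For $y\in C$, (B4), (3.2) and (2.4) give
$$\lambda f(x,y)=\lim_k\lambda f(y_{n_k},y)\ge\lim_n\big(\Delta(z_n,y)-\Delta(x_n,y)\big)=0.$$
For $y\in Q$, the function $g(y,\cdot)$ is weakly lower semicontinuous, so (A2), (3.3) and (2.4) give
$$g(y,Ax)\le\liminf_k g(y,u_{n_k})\le\lim_n\frac{\Delta(v_n,y)-\Delta(u_n,y)}{r_n}=0.$$
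Thus $x\in\Omega$ by Lemma 3.1.

(iii) Let $x_n\to u$. Then $u\in\Omega$ by (ii), and (i) gives the limits of the other six sequences. By (2.5), $\Delta(\Pi_\Omega x_n,u)\le\Delta(x_n,u)\to0$. □

**Theorem 3.5.** *Under the standing hypotheses, Algorithm 1 has the following properties.*

(i) *The sequence $\{x_n\}$ is bounded, and its weak subsequential limits lie in $\Omega$.*

(ii) (SC) *holds if and only if $\{x_n\}$ has a strongly convergent subsequence. In particular, it holds if $X$ is finite-dimensional or $C$ is compact.*

(iii) *The sequence $\{\Pi_\Omega x_n\}$ converges strongly to some $u\in\Omega$. If the duality mapping of $X$ is weakly sequentially continuous, then $x_n,y_n,z_n,t_n\rightharpoonup u$ and $v_n,u_n,w_n\rightharpoonup Au$.*

***Proof.*** (i) Since $\Omega\subseteq S_n$, inequality (2.5) gives
$$\Delta(x_n,x_{n+1})+\Delta(x_{n+1},z)\le\Delta(x_n,z)\qquad\forall z\in\Omega. \tag{3.4}$$
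Hence $\{x_n\}$ is bounded and $\sum_n\Delta(x_n,x_{n+1})<\infty$. So $x_{n+1}\sim x_n$, and Lemma 3.4 applies.

(ii) Suppose $x_{n_k}\to u$. Then $u\in\Omega$, so $\Delta(x_n,u)$ is nonincreasing by (3.4). It tends to $0$ along a subsequence, hence $x_n\to u$, and Lemma 3.4(iii) gives (SC). The converse is trivial.

(iii) This part follows the closing argument of [20, Theorem 3.14]. Put $\pi_n=\Pi_\Omega x_n$. For $m\ge n$, (2.5) and (3.4) give
$$\Delta(x_m,\pi_m)+\Delta(\pi_m,\pi_n)\le\Delta(x_m,\pi_n)\le\Delta(x_n,\pi_n).$$
So $\Delta(x_n,\pi_n)$ decreases to a limit, and $\{\pi_n\}$ is Cauchy by (2.2). Let $u\in\Omega$ be its limit.

If $x_{n_k}\rightharpoonup x$, then $x\in\Omega$, so $\langle Jx_n-J\pi_n,x-\pi_n\rangle\le0$ by (2.5) and (2.1). When $J$ is weakly sequentially continuous, this yields $\langle Jx-Ju,x-u\rangle\le0$, that is, $x=u$. Thus $x_n\rightharpoonup u$, and Lemma 3.4(i) finishes the proof. □

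**Theorem 3.6.** *Under the standing hypotheses, Algorithm 2 is well defined and satisfies* (SC) *with $u=\Pi_\Omega x_0$.*

***Proof.*** By (2.1),
$$W_n=\{z\in X:\Delta(x_n,z)\le\Delta(x_0,z)-\Delta(x_0,x_n)\}. \tag{3.5}$$
We have $W_0=X$. If $\Omega\subseteq W_n$, then $x_{n+1}$ exists by Lemma 3.3, and (2.5) gives $\Omega\subseteq S_n\cap W_n\subseteq W_{n+1}$. So the algorithm is well defined, and $W_n$ contains both $u=\Pi_\Omega x_0$ and $x_{n+1}$.

Taking these two points in (3.5) shows that $\Delta(x_0,x_n)$ increases to a finite limit $L$ and that $\Delta(x_n,x_{n+1})\to0$. Hence $x_{n+1}\sim x_n$. By reflexivity and Lemma 3.4(ii), a subsequence of $\{x_n\}$ converges weakly to some $x\in\Omega$. The definition of $u$ and weak lower semicontinuity give $\Delta(x_0,u)\le\Delta(x_0,x)\le L$. By (3.5),
$$\Delta(x_n,u)\le L-\Delta(x_0,x_n)\to0.$$
So $x_n\to u$, and Lemma 3.4(iii) gives (SC). □

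## 4. A counterexample among split variational inequality problems

Let $\mathcal H$ be the real Hilbert space $L^2((0,1),ds/s)$, in which $\langle s^n,s^m\rangle=1/(n+m)$ for $n,m\ge1$. Put
$$\theta_n=\frac{2n+5}{2n+4},\qquad\rho_0=1,\qquad\rho_{n+1}=\theta_n\rho_n,\qquad\xi_n(s)=\rho_ns^n\quad(n\ge1).$$

**Lemma 4.1.** *The sequence $\{\xi_n\}$ has no strongly convergent subsequence. Moreover, there are an integer $n_0$ and a nonexpansive mapping $T:\mathcal H\to\mathcal H$ such that $T0=0$ and $Ta_n=b_n$ for all $n\ge n_0$, where*
$$a_n=2\xi_{n+1}-\xi_n,\qquad b_n=4\xi_{n+1}-3\xi_n.$$

***Proof.*** From $\theta_n^2\ge\frac{n+3}{n+2}$ we get $\rho_n^2\ge\frac{n+2}2$, so $\|\xi_n\|^2=\frac{\rho_n^2}{2n}\ge\frac14$. On the other hand, $\xi_n(s)\to0$ for every $s\in(0,1)$ by the ratio test. A strong subsequential limit would thus vanish almost everywhere and have norm at least $\frac12$, which is impossible.

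For $n,m\ge2$ put
$$G_{nm}=\langle a_n,a_m\rangle-\langle b_n,b_m\rangle,\qquad k=n+m,\qquad\delta=(n-m)^2,\qquad\gamma_n=\frac{\rho_n}{n+2}.$$
Then $(2n+4)(2m+4)=(k+4)^2-\delta$, and
$$\theta_n+\theta_m=2\,\frac{(k+4)(k+5)-\delta}{(k+4)^2-\delta},\qquad\theta_n\theta_m=\frac{(k+5)^2-\delta}{(k+4)^2-\delta}.$$
Expanding the inner products and substituting these expressions gives
$$\begin{aligned}
G_{nm}&=\rho_n\rho_m\Big(-\frac8k+\frac{10(\theta_n+\theta_m)}{k+1}-\frac{12\,\theta_n\theta_m}{k+2}\Big)\\
&=\gamma_n\gamma_m\,\frac{k^2-3k-64-(k-4)\delta}{k(k+1)(k+2)} .
\end{aligned}$$
Thus $G_{nm}\le\gamma_n\gamma_mR(n+m)$, with equality for $n=m$, where
$$R(t)=\frac{t^2-3t-64}{t(t+1)(t+2)}.$$

For large $t$ we have $R(t)>0$, and $t^2(\log R)''(t)\to-2+3=1$ as $t\to\infty$. Choose $n_0\ge2$ such that $R$ is positive and log-convex on $[2n_0,\infty)$. For $n,m\ge n_0$ we then have $G_{nn}>0$ and
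$$2G_{nm}\le2\gamma_n\gamma_m\sqrt{R(2n)R(2m)}=2\sqrt{G_{nn}G_{mm}}\le G_{nn}+G_{mm}.$$
These two facts give $\|b_n\|\le\|a_n\|$ and $\|b_n-b_m\|\le\|a_n-a_m\|$. So the assignment $0\mapsto0$, $a_n\mapsto b_n$ $(n\ge n_0)$ is well defined and nonexpansive. Kirszbraun's theorem extends it to $\mathcal H$. □

**Theorem 4.2.** *With $T$ and $n_0$ from Lemma 4.1, let $p=2$, $X=Y=C=Q=\mathcal H$, $A=I$, and*
$$f=0,\qquad g(x,y)=\langle x-Tx,y-x\rangle .$$
*Take $\lambda=r_n=1$, $\alpha_n=\beta_n=0$ and $x_0=\xi_{n_0}$. Then all hypotheses of* [20, Theorem 3.14] *hold, but the sequence $\{x_n\}$ generated by Algorithm 1 has no strongly convergent subsequence.*

***Proof.*** The operator $I-T$ is monotone and Lipschitz continuous, so Condition A holds, with a limit and equality in (A4). Condition B holds with $c_1=c_2=\frac12$, so $\lambda=1$ is admissible. Since $T0=0$, we have $0\in\Omega$.

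Because $f=0$ and $C=Q=\mathcal H$, Steps 2–5 give $H_n=\mathcal H$ and $y_n=z_n=t_n=v_n=x_n$. Step 6 gives $w_n=u_n$, where $u_n$ is the unique solution of
$$2u_n-Tu_n=x_n.$$
In Step 7, $D_n=\mathcal H$ and $S_n=\{z:\|u_n-z\|\le\|x_n-z\|\}$. The point of this set nearest to $x_n$ is
$$x_{n+1}=\tfrac12(x_n+u_n).$$

Suppose that $x_n=\xi_j$ with $j\ge n_0$. Since $2a_j-Ta_j=2a_j-b_j=\xi_j$, we get $u_n=a_j$ and $x_{n+1}=\frac12(\xi_j+a_j)=\xi_{j+1}$. By induction $x_n=\xi_{n_0+n}$ for all $n$, and Lemma 4.1 applies. □

**Remark 4.3.** The Hilbert space version in [20, Remark 3.15] replaces $\Pi_K$ by one half of the metric projection. This disagrees with the definition of $\Pi_K$ in [20], which is the one used here. Taking the factor literally does not rescue the theorem. For $X=Y=Q=\mathbb R$, $C=\{1\}$, $A=0$ and $f=g=0$, it gives $x_n=\frac12$ for all $n\ge1$, although $\Omega=\{1\}$.

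## 5. Conclusions

Theorem 3.14 of [20] fails in infinite-dimensional Hilbert space. Its conclusion is valid for the original algorithm exactly when the iterates have a strongly convergent subsequence, so the finite-dimensional case stands. Projecting $x_0$ onto $S_n\cap W_n$ in the last step restores the entire conclusion in the original spaces and under the original hypotheses.
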